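# Harmonization Without Tandem Estimation: Sharp Rates for Standardizing One Site at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sites hold $n$ samples each, from distributions on $\mathbb R^d$ that agree after unknown affine distortions. The minimal MMD method of Zhou et al. estimates the two corrections in tandem, using both samples. We ask whether each site can choose its correction from its own sample alone, and we determine the minimax error. With independent randomization at the two sites, the worst-case error does not tend to zero. With a public random seed, drawn before any data are collected, it is of order $\sqrt{\log n/n}$. This rate is attained over all distributions, with no moment, smoothness or identifiability condition, for arbitrary shifts and arbitrary linear distortions with bounded singular values. The logarithm is unavoidable even for shifts on the line. In fixed dimension and at fixed confidence, tandem estimation therefore gains exactly a factor of order $\sqrt{\log n}$.

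## 1 Introduction

Zhou et al. [1] harmonize two data sources by transforming both so as to minimize the maximum mean discrepancy (MMD). Each correction then depends on the other site's data, and must be recomputed for each new partner. An older practice is for every site to standardize its own data, by centering, rescaling or whitening. This needs no communication, but the familiar recipes rely on moments and leave rotations unresolved. Is that a defect of the recipes, or do the distortions really have to be estimated in tandem?

**A Motivating Example.** Suppose a laboratory reports one of two distant values, each about half the time, and a second laboratory reports the same values plus an offset. Centering at the sample mean misaligns the atoms. Centering at the more frequent value fails about half the time. One could center at the smaller value, but that rule breaks when the smaller value is rare. We show that every recipe has such a failure, unless the laboratories share random bits.

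The **main contributions** are these. **a)** We construct a seeded standardization with error $O(\sqrt{\log n/n})$ for every distribution. This is the rate that [1] proves for tandem estimation under compactness and Hölder assumptions. **b)** We derive a test of whether harmonization is possible. **c)** We prove a matching lower bound for all seeded rules. **d)** We show that no unseeded rule is uniformly consistent.

## 2 Background

We use the kernel $\mathcal K(x,y)=e^{-|x-y|^2/2}$. With $\varphi(x)=(2/\pi)^{d/4}e^{-|x|^2}$ and $\gamma$ the density of $N(0,I/4)$,
$$\varphi(t-x)\varphi(t-y)=\mathcal K(x,y)\,\gamma\big(t-\tfrac{x+y}2\big).\tag{1}$$
For a finite signed measure $\sigma$, put $\mu_\sigma=\varphi*\sigma$ and $\|\sigma\|=\|\mu_\sigma\|_{L^2}$. By (1), $\|P-Q\|$ is the MMD [2]. Write $h\sigma$ for the image of $\sigma$ under $h$, and $P_n$ for the empirical measure. For every fixed $h$,
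$$\|P\|\le1,\quad \|P-Q\|\le2\,\mathrm{TV}(P,Q),\quad \|\delta_x-\delta_y\|\le|x-y|,\quad \mathbb E\|h(P_n-P)\|^2\le\tfrac1n.\tag{2}$$

### 2.1 Related Work

Guarantees for minimizing MMD over transformations [1, 3] concern estimators that see both samples. Standardization has been analyzed for matching under scalar affine distortions [4]. In geometric learning it is called canonicalization, and Dym, Lawrence and Siegel [5] show that it often cannot be continuous. Our Theorem 4.5 is a statistical version of that kind of obstruction.

Using a seed to make independent analyses agree is the idea of replicable learning [6]. The closest problem we know is locality-preserving hashing for shifts [7], in which two parties synchronize shifted copies of a string. Our selection step, Lemma A.2, combines known tools: random projection with ball carving [8, 9], and correlated sampling [10]. See [11] for related couplings. The use of hypercontractivity to limit agreement without communication follows Bogdanov and Mossel [12].

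*Overview:* These tools select consistently from two short lists that are already close. The difficulty here is to produce such lists. The affine group does not preserve MMD. For $d\ge2$ it is not amenable, so it has no nearly invariant probability measure to sample from. Moreover, the orbits of arbitrary distributions have no common entropy bound, even under bounded linear maps. We resolve these problems with random frames and with anchor points drawn from the squared kernel embedding. We know of no earlier minimax result for this problem.

## 3 Model

Let $\Omega_K$ be the set of $d\times d$ matrices with all singular values in $[1,K]$, and let
$$\mathcal G_K=\{x\mapsto Ax+b:\ A\in\Omega_K,\ b\in\mathbb R^d\}.$$
The lower bound on the singular values prevents the sites from agreeing by collapsing their data. For a given $\kappa\ge1$, the null hypothesis of [1] reads

$\mathbf H_0$: there are $h,g\in\mathcal G_\kappa$ with $hP=gQ$.

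The sites observe independent i.i.d. samples of size $n$ from $P$ and $Q$. A rule outputs $\hat h,\hat g\in\mathcal G_K$. Its *error* is $\|\hat hP-\hat gQ\|$, the quantity in Theorem 4.1 of [1]. All rules may use private randomness. A rule is

- *tandem* if both maps may depend on both samples;
- *unseeded* if each map depends only on its own site's sample;
- *seeded* if each map depends on its own site's sample and on a common seed independent of the data.

For each type, $r(n)$ is the infimum of the $r$ for which some rule has error at most $r$, with probability at least $1-\alpha$, for every pair satisfying $\mathbf H_0$.

### 3.1 A seeded standardization

Set
$$\epsilon=\alpha/60,\qquad\lambda=\epsilon^2n,\qquad\Delta=C_1/\sqrt n,\qquad N=n^{2(d+1)^2+1}.$$
The constant $C_1$ and a number of batches $B$ are chosen in Appendix B. We fix two further objects.

First, the upper triangular matrices with positive diagonal form a solvable, hence amenable, group. By Reiter's property [13], this group carries a compactly supported random matrix $T$ such that
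$$\mathrm{TV}\big(\mathrm{law}(TS),\mathrm{law}(T)\big)\le\epsilon\tag{3}$$
for every $S$ in the group with singular values in $[1/\kappa,\kappa]$. This is the averaging device of the Hunt–Stein theorem. After multiplying by a scalar, $T\in\Omega_{K_1}$ for some $K_1\ge\kappa$. Put $K_0=18K_1$.

Second, consider the pseudometric
$$\varrho(M,M')=\log\max\big(\|M'M^{-1}\|_{op},\|MM'^{-1}\|_{op}\big)$$
on $GL_d$, and fix a maximal 1-separated set $\mathcal N$. Balls of equal radius are right translates of one compact set, so the number of points of $\mathcal N$ in a ball is bounded in terms of $d$ and the radius. Let $[M]$ be the first element of $\mathcal N$, in a fixed enumeration, within distance 1 of $M$.

A site splits its sample $x_1,\dots,x_n$ into $B$ batches of size $\lfloor n/B\rfloor$. It then draws $N$ independent *candidates*, each as follows.

1. **Frame.** Pick a batch $y=(y_1,y_2,\dots)$ uniformly. Apply Gram–Schmidt to $y_2-y_1,y_3-y_1,\dots$ and then $e_1,\dots,e_d$, skipping dependent vectors. This gives the columns of an orthogonal matrix $O_y$. Put $A=UTO_y^\top$, where $T$ is a fresh draw and $U$ is drawn independently from the Haar measure of $GL_d$ normalized on $\Omega_2$.
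2. **Cloud.** Draw a Poisson process $\Xi$ on $\mathbb R^d$ with intensity $\lambda\mu_{AP_n}^2$.
3. **Anchors.** Among tuples of points of $\Xi+\{0,e_1,\dots,e_d\}$ spanning a simplex of maximal volume, let $(t_0,\dots,t_d)$ be the lexicographically first. Let $M$ have columns $t_i-t_0$, and put
$$a_\Xi(x)=3[M]M^{-1}(x-t_0).$$
If $\Xi$ is empty, let $a_\Xi$ be the identity. The candidate is $h=a_\Xi\circ A$.

Since $a_\Xi\in\mathcal G_9$, every candidate lies in $\mathcal G_{K_0}$. Finally, the site applies the selection rule of Lemma A.2 to the $N$ embeddings $\mu_{hP_n}$ and outputs the selected candidate. Only this last step uses the seed.

*Summary:* The frame makes the unknown distortion triangular on almost all of the data, so that $T$ absorbs it. The anchors remove the shift and leave only polynomially many essentially different candidates, however spread out the data are.

## 4 Consistency

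All proofs are in the supplement. Our main result compares the three types of rule.

**Theorem 4.1 (Three rates).** *Fix $d\ge1$, $\kappa\ge1$, $\alpha\in(0,1/2)$ and $K\ge K_0(d,\kappa,\alpha)$. As $n\to\infty$,*
$$r_{\rm tandem}(n)\asymp\frac1{\sqrt n},\qquad r_{\rm seeded}(n)\asymp\sqrt{\frac{\log n}{n}},\qquad r_{\rm unseeded}(n)\asymp1.$$

The tandem rate is elementary and serves as the benchmark.

### 4.1 Estimation Consistency

**Theorem 4.2 (Seeded convergence).** *There are $C$ and $n_0$, depending only on $d,\kappa,\alpha$, with the following property. If $n\ge n_0$, $\mathbf H_0$ holds, and both sites use the rule of Section 3.1, then with probability at least $1-\alpha$,*
$$\max\big(\|\hat hP_n-\hat gQ_n\|,\ \|\hat hP-\hat gQ\|\big)\le C\sqrt{\log n/n}.$$

*Remarks:* Both sites run the same rule, so further sites can join without changing earlier corrections. The guarantee then applies to each null pair. The outputs lie in a class larger than $\mathcal G_\kappa$, but this cannot hide a discrepancy. By Lemma A.1, the error $\|\hat g^{-1}\hat hP-Q\|$ in the target's original units is at most $K_0^{d/2}$ times larger.

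### 4.2 Power of the Hypothesis Test

Let $\mathcal M^*=\inf_{h,g\in\mathcal G_{K_0}}\|hP-gQ\|$ be the population minimal MMD over the output class.

**Corollary 4.3 (Testing).** *For large $n$, the test that rejects when $\|\hat hP_n-\hat gQ_n\|>C\sqrt{\log n/n}$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $\mathcal M^*\ge2C\sqrt{\log n/n}$.*

### 4.3 Lower Bounds

The sites may now use different rules, and no equivariance is assumed.

**Theorem 4.4 (The logarithm is necessary).** *Fix $d\ge1$ and $c>0$. For every seeded rule there are a distribution $P$ and a translate $Q$ of $P$ such that*
$$\Pr\Big(\|\hat hP-\hat gQ\|\le c\sqrt{\log n/n}\Big)\le\exp\Big(-\frac1{640c^2}\Big)+o(1).$$
*The $o(1)$ term is uniform over rules and over $K$.*

**Theorem 4.5 (The seed is necessary).** *Consider any unseeded rule.*

*(a) For every $n$, there is a null pair supported on $d+3$ points in the ball of radius 2 for which the error is at least $c(d,K)>0$ with probability at least $1/2$.*

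*(b) For large $n$, there is a pair of translates for which the error is at least a positive absolute constant with probability at least $1/3$.*

*Remarks:* Theorem 4.4 forces the constant in the seeded rate to grow at least as $\alpha^{-1/2}$. In tandem, Lemma A.1 and McDiarmid's inequality give growth $\sqrt{\log(1/\alpha)}$.

## 5 Conclusions

Affine distortions need not be estimated in tandem. A public seed suffices for every distribution, at a cost of order $\sqrt{\log n}$, and some shared randomness is necessary. The result concerns rates in fixed dimension. Our constants and the number of candidates are large, and we do not propose the rule as a practical algorithm. The optimal dependence on $d$, $\kappa$ and $\alpha$ remains open.

---

# Supplementary Material

## A Preparatory Results

**Lemma A.1.** *For $h\in\mathcal G_K$ and a finite signed measure $\sigma$,*
$$K^{-d/2}\|\sigma\|\le\|h\sigma\|\le K^{d/2}\|(KI)\sigma\|.$$
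*If $\sigma\ge0$, then also $\|h\sigma\|\le\|\sigma\|$. Moreover,*
$$\mathbb E\sup_{h\in\mathcal G_K}\|h(P_n-P)\|\le K^{d/2}/\sqrt n.\tag{4}$$

*Proof.* If $h$ has linear part $A$, then $\|h\sigma\|^2=\int|\hat\sigma|^2f_{A^\top A}$, where $f_\Sigma$ is the density of $N(0,\Sigma)$. Now use $K^{-d}f_I\le f_{A^\top A}\le K^df_{K^2I}$. For $\sigma\ge0$, use $\mathcal K(hx,hy)\le\mathcal K(x,y)$. The upper bound and (2) give (4). ∎

For laws on $L^2$, let
$$W(\nu,\nu')=\inf\mathbb E\min(1,\|u-u'\|/\Delta),$$
the infimum being over couplings. This is a metric, it is at most TV, and it is jointly convex under mixtures.

**Lemma A.2 (Selection).** *Let $N\ge2$ and $D=\lceil10\log N\rceil$. There is a seeded rule that selects one entry from a list of $N$ vectors in $L^2$ with the following property. For two lists with empirical laws $\nu,\nu'$, the selections $u,u'$ satisfy*
$$\Pr\big(\|u-u'\|>4\Delta\sqrt D\big)\le2W(\nu,\nu')+1/N.$$

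*Proof.* The seed contains independent isonormal processes $Z_1,\dots,Z_D$ on $L^2$. It also contains an independent unit-rate Poisson process on $\mathbb R^D\times(0,\infty)$, whose points carry independent $\mathrm{Exp}(1)$ marks $\xi_i$.

Put $F=D^{-1/2}(Z_1,\dots,Z_D)$ and $r=\Delta\sqrt D$. Among the Poisson points whose spatial part is within $r$ of $Fu$, call the one with smallest last coordinate the *bucket* of $u$. Let $w_i$ be the fraction of the list in bucket $i$. Select the first entry in the bucket that minimizes $\xi_i/w_i$.

Given $F$, two vectors $v,v'$ have different buckets with probability equal to the volume of the symmetric difference of their balls divided by that of the union. With $\omega_D$ the volume of the unit ball, this is at most
$$\frac{2\omega_{D-1}}{r\,\omega_D}|Fv-Fv'|\le\frac{\sqrt D}{r}|Fv-Fv'|.$$
The right side has mean at most $\|v-v'\|/\Delta$. Hence $\mathbb E\,\mathrm{TV}(w,w')\le W(\nu,\nu')$.

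Both lists select bucket $i$ if $\xi_i/\min(w_i,w_i')<\xi_j/\max(w_j,w_j')$ for all $j\ne i$. So, given $w$ and $w'$, they select the same bucket with probability at least
$$\frac{\sum_i\min(w_i,w_i')}{\sum_j\max(w_j,w_j')}\ge1-2\,\mathrm{TV}(w,w').$$
In that case $|Fu-Fu'|\le2r$. Finally, $\Pr(\chi^2_D<D/4)\le e^{-0.3D}\le N^{-3}$. Thus, except with probability $1/N$, all $N^2$ pairs of entries satisfy $\|v-v'\|\le2|Fv-Fv'|$. ∎

For the next lemma let $n\ge3$, $v_j=jn^4e_1$ and $\mathcal W=\{-n,\dots,n\}^2$. Let $\mathcal L$ consist of the lines through two points of $\mathcal W$, excluding the diagonal and all lines parallel to an axis.

**Lemma A.3 (Matching).** *Let $P=\sum_{j\in\mathbb Z}p_j\delta_{v_j}$ and $h,g\in\mathcal G_K$. If $|h(0)-g(0)|>3n^2$, then*
$$\tfrac12\|hP-gP\|^2\ge\sum_jp_j^2-\max_{\ell\in\mathcal L}\sum_{(i,j)\in\ell\cap\mathcal W}p_ip_j-2\Big(\sum_jp_j^2\sum_{|j|>n}p_j^2\Big)^{1/2}-e^{-n^2/2}.$$

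*Proof.* Both $\|hP\|^2$ and $\|gP\|^2$ are at least $\sum p_j^2$, so it suffices to bound the cross term. Call $(i,j)$ matched if $|h(v_i)-g(v_j)|\le n$. Unmatched pairs contribute at most $e^{-n^2/2}$. The maps do not shrink distances, so each index has at most one partner. Cauchy–Schwarz then bounds the contribution of matched pairs outside $\mathcal W$ by the square-root term.

Put $u=h(v_1)-h(0)$ and $u'=g(v_1)-g(0)$. A difference $(a,b)$ of two matched pairs in $\mathcal W$ satisfies $|au-bu'|\le2n$. Two such differences satisfy
$$|(ab'-a'b)u|\le8n^2<n^4\le|u|,$$
so $ab'=a'b$. The matched pairs in $\mathcal W$ are therefore collinear. If two of them were on the diagonal, then $|u-u'|\le2n$ and $|h(0)-g(0)|\le n+2n^2$, contrary to assumption. So they all lie on a line of $\mathcal L$. ∎

## B Consistency

In this section $C$ denotes constants that depend only on $d$ and $K_0$.

For a distribution $R$, let $\nu_R$ be the law of $\mu_{a_\Xi R}$, where $\Xi$ has intensity $\lambda\mu_R^2$. With the expectation taken over this cloud,
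$$W(\nu_R,\nu_{R'})\le\sqrt\lambda\,\|R-R'\|+\Delta^{-1}\,\mathbb E\|a_\Xi(R-R')\|.\tag{5}$$
Indeed, the two Poisson laws have Hellinger affinity $\exp(-\lambda\|R-R'\|^2/2)$. So the clouds can be coupled to coincide except with probability $\sqrt\lambda\|R-R'\|$.

For nonempty clouds, $a_{\Xi+b}(x+b)=a_\Xi(x)$. Hence every translate $R+b$ satisfies
$$W(\nu_R,\nu_{R+b})\le e^{-\lambda\|R\|^2}\,\frac{2\|R\|}\Delta\le\frac1{\Delta\sqrt\lambda}=\frac1{C_1\epsilon}.\tag{6}$$

Let $\hat\pi$ be the law of the matrix $A$ given the sample, and let $\pi=\mathbb E\hat\pi$. Define
$$\hat\nu=\int\nu_{AP_n}\,d\hat\pi(A),\qquad\bar\nu_P=\int\nu_{AP}\,d\pi(A).$$
Given the sample, the $N$ embedded candidates are i.i.d. from $\hat\nu$. Let $\tilde\nu$ be their empirical law. The next three lemmas hold for sufficiently large constants $B$ and $C_1$ and all large $n$, uniformly in the distributions.

**Lemma B.1 (Sampling).** $\mathbb E\,W(\hat\nu,\bar\nu_P)\le3\epsilon$.

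*Proof.* Write $|\cdot|$ for Haar measure, which is right invariant. Given a batch, $A$ has a Haar density bounded by $1/|\Omega_2|$ and supported in $\Omega_{2K_1}$. The density of $\hat\pi$ is an average of $B$ i.i.d. such densities. Bounding its variance pointwise,
$$\mathbb E\,\mathrm{TV}(\hat\pi,\pi)\le\frac{|\Omega_{2K_1}|}{2|\Omega_2|\sqrt B}\le\epsilon$$
for large $B$. Next,
$$W(\hat\nu,\bar\nu_P)\le\mathrm{TV}(\hat\pi,\pi)+\int W(\nu_{AP},\nu_{AP_n})\,d\pi(A).$$
Apply (5) with $R=AP$. Neither $\pi$ nor the cloud of $R$ depends on the sample. By (2), the integral therefore has mean at most $\epsilon+1/C_1$. ∎

**Lemma B.2 (Invariance).** *Under $\mathbf H_0$, $W(\bar\nu_P,\bar\nu_Q)\le3\epsilon$.*

*Proof.* Write $Q=g_0P$, where the linear part $A_0$ of $g_0$ has singular values in $[1/\kappa,\kappa]$. Couple a batch $y$ from $P$ with the batch $y'=g_0y$ from $Q$. Let $V$ be the span of the vectors $y_i-y_1$.

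Take the QR factorization $A_0O_y=O'S$. The triangular factor $S$ has the same singular values as $A_0$. Gram–Schmidt retains the same differences for $y$ as for $y'$. By uniqueness of QR, the first $\dim V$ columns of $O'$ and $O_{y'}$ agree, and they span $A_0V$. Hence
$$O_{y'}^\top A_0v=O'^\top A_0v=SO_y^\top v\qquad(v\in V).$$

Given $y$, use (3) to couple the two triangular matrices so that $T=T'S$ with probability at least $1-\epsilon$. Use the same $U$ on both sides. On this event, $A=UTO_y^\top$ and $A'=UT'O_{y'}^\top$ satisfy $A'A_0=A$ on $V$. Thus $A'g_0-A$ is a constant $b$ on the affine hull of $y$, and
$$\mathrm{TV}(AP+b,\,A'Q)\le\eta_y:=1-P(\mathrm{aff}\,y).$$

In any list of points, at most $d+1$ lie outside the affine hull of the others. Adding one more draw to the batch and using exchangeability gives $\mathbb E\eta_y\le(d+1)B/n$. By (2), (5), (6) and convexity,
$$W(\bar\nu_P,\bar\nu_Q)\le\epsilon+\frac1{C_1\epsilon}+2\big(\sqrt\lambda+\Delta^{-1}\big)\frac{(d+1)B}n.$$
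The middle term is at most $\epsilon$ for large $C_1$, and the last tends to zero. ∎

**Lemma B.3 (Few candidates suffice).** *For every sample, $\mathbb E\,W(\tilde\nu,\hat\nu)\le2\epsilon$.*

*Proof.* For a candidate $h$ with nonempty cloud, put $z_i=A^{-1}t_i$. Its *label* consists of $[M]$ and the cubes of the grid $n^{-1}\mathbb Z^d$ that contain $z_0,\dots,z_d$. Empty clouds receive one extra label. Fix a representative candidate $h^\circ$ for each label.

*Step 1: few labels are likely.* By (1), the cloud is a superposition of Poisson processes with Gaussian intensities centered at the points $A(x_i+x_j)/2$. Their total mass is at most $\lambda\le n$. The expected number of points farther than $n$ from their center is at most $d/n$. So, except with probability $d/n$, every $z_i$ is within $n+1$ of a midpoint of two sample points. This allows at most $Cn^{2(d+1)^2}$ tuples of cubes.

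Replacing a vertex of a simplex by a point multiplies the volume by the absolute value of the corresponding barycentric coordinate. By maximality, all points of $\Xi+\{0,e_1,\dots,e_d\}$ have barycentric coordinates in $[-1,1]$. Comparing $t$ with $t+e_j$ for some $t\in\Xi$ shows that the entries of $M^{-1}$ are bounded by 2. So $Z=A^{-1}M$ has $\|Z^{-1}\|_{op}\le2dK_0$.

Two candidates with the same cubes have $\|Z-Z'\|_{op}\le2d/n$, and hence $\varrho(Z,Z')\le C$. Also $\varrho([M],Z)\le1+\log K_0$. So each tuple of cubes allows at most $C$ values of $[M]$. The empirical law of $N$ labels is therefore within expected total variation
$$\tfrac12\sqrt{Cn^{2(d+1)^2}/N}+d/n\le C/\sqrt n\tag{7}$$
of their true law.

*Step 2: little lies far from the anchors.* Let $\mathrm{Out}(\Xi)$ be the set of points having a barycentric coordinate of modulus greater than 1. It is a union of $2(d+1)$ half-spaces. Put $\mathrm{Out}(\emptyset)=\mathbb R^d$.

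We use a leave-one-out count, as in [15]. If $t\in\Xi$ lies in $\mathrm{Out}(\Xi\setminus t)$, then deleting $t$ strictly lowers the maximal volume, taken to be zero for the empty cloud. At most $d+1$ points have this property, since $d+1$ points of $\Xi$ generate a maximal simplex. Mecke's formula [14, Theorem 4.1] states that $\mathbb E\sum_{t\in\Xi}f(t,\Xi\setminus t)$ is the integral of $\mathbb Ef(t,\Xi)$ against the intensity, for $f\ge0$. It gives
$$\lambda\,\mathbb E\int_{\mathrm{Out}(\Xi)}\mu_{AP_n}^2\le d+1.$$

Let $\sigma$ be the restriction of $P_n$ to $\{x:Ax\in\mathrm{Out}(\Xi)\}$. By (1), a positive measure $\sigma'$ carried by a half-space $H$ satisfies $\|\sigma'\|^2\le2\int_H\mu_{\sigma'}^2$, because all the midpoints lie in $H$. Split $A\sigma$ among the half-spaces, and note that $\mu_{\sigma'}\le\mu_{AP_n}$ for each piece. This yields
$$\|A\sigma\|^2\le C\int_{\mathrm{Out}(\Xi)}\mu_{AP_n}^2,$$
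which also holds trivially for an empty cloud. By Lemma A.1, $\mathbb E\|\sigma\|\le C/\sqrt\lambda$.

*Step 3: the label nearly determines the embedding.* Let $h^\circ$ represent the label of $h$. For a nonempty cloud, the values $h(z_0)=0$ and $h(z_i)=3[M]e_i$ are determined by the label. So
$$|h(z_i)-h^\circ(z_i)|=|h^\circ(z_i^\circ)-h^\circ(z_i)|\le K_0\sqrt d/n.$$
Every $x$ with $Ax\notin\mathrm{Out}(\Xi)$ is an affine combination of the $z_i$ with coefficients in $[-1,1]$. For such $x$ we get $|h(x)-h^\circ(x)|\le C/n$. By (2) and Lemma A.1, whether or not the cloud is empty,
$$\|hP_n-h^\circ P_n\|\le C/n+2\|\sigma\|.$$

Replace candidates by their representatives in both $\tilde\nu$ and $\hat\nu$, and apply (7). This gives
$$\mathbb E\,W(\tilde\nu,\hat\nu)\le\frac C{\Delta\sqrt\lambda}+\frac C{\Delta n}+\frac C{\sqrt n}=\frac C{C_1\epsilon}+o(1).\qquad∎$$

**Proof of Theorem 4.2 and Corollary 4.3.** By the three lemmas and the triangle inequality, the empirical laws of the two sites' lists are within expected $W$-distance $13\epsilon$. The lists are independent of the seed. Lemma A.2 gives
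$$\|\hat hP_n-\hat gQ_n\|\le4\Delta\sqrt D=O\big(\sqrt{\log n/n}\big),$$
except with probability $26\epsilon+1/N\le\alpha/2$.

By (4) and Markov's inequality, the empirical and population discrepancies differ by at most $4K_0^{d/2}/(\alpha\sqrt n)$, except with probability $\alpha/2$. This proves the theorem and the level of the test. The last comparison does not use $\mathbf H_0$, and the population discrepancy is always at least $\mathcal M^*$. This gives the power. ∎

## C Lower Bounds

**Proof of Theorem 4.4.** Put
$$L=16c^2\log n,\qquad k=n/L,\qquad L_j=L(1+|j|/k)^{-2}\quad(j\in\mathbb Z).$$
Then $\sum L_j\sim2n$ and $S_2:=\sum L_j^2\sim\frac23Ln$. Let $\theta_j$ be i.i.d. $\mathrm{Exp}(1)$, and set
$$\Lambda_j=L_j\theta_j,\qquad|\Lambda|=\sum_j\Lambda_j,\qquad P=|\Lambda|^{-1}\sum_j\Lambda_j\delta_{v_j},\qquad Q=P+v_s.$$
Here $s$ is independent and uniform on $\{1,\dots,\lceil k^{1/4}\rceil\}$. It suffices to bound the success probability averaged over $(\theta,s)$, with the seed held fixed. Write $Y=\hat h(0)$ and $Y'=\hat g(v_s)$.

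*Step 1: success forces $Y$ and $Y'$ to be close.* By the inequalities of Chebyshev and Markov,
$$|\Lambda|=(2+o_P(1))n,\qquad\sum_j\Lambda_j^2=(2+o_P(1))S_2,\qquad\sum_{|j|>n}\Lambda_j^2=o_P(S_2).$$

Truncate the $\theta_j$ with $|j|\le n$ at $\log^2n$. With probability $1-o(1)$ this changes none of them. A line $\ell\in\mathcal L$ is the graph of an injection with at most one fixed point. By Cauchy–Schwarz, $\sum_{\ell\cap\mathcal W}\Lambda_i\Lambda_j$ has mean at most $S_2+2L^2$. Each truncated variable affects this sum by at most $2L^2\log^4n$. By McDiarmid's inequality, the sum exceeds its mean by $S_2/4$ with probability at most $\exp(-c'n/\log^{10}n)$, for some $c'>0$. There are at most $(2n+1)^4$ lines.

Now apply Lemma A.3. With probability $1-o(1)$, all $h,g$ with $|h(0)-g(0)|>3n^2$ satisfy
$$\|hP-gP\|^2\ge\frac{S_2}{9n^2}>\frac L{16n}=\frac{c^2\log n}n.$$
Taking $g=\hat g(\cdot+v_s)$, we see that on this event success implies $|Y-Y'|\le3n^2$.

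A uniformly shifted grid of cubes of side $n^3$ separates two such points with probability at most $3d/n$. So it suffices to bound, for any fixed grid, the probability that $Y$ and $Y'$ fall in the same cube.

*Step 2: $Y'$ is spread out.* For large $n$ we have $|\log(L_j/L_{j-s})|\le4s/(k+|j|)\le1$. Two exponential laws whose means have ratio $e^a$, with $|a|\le1$, have Kullback–Leibler divergence at most $a^2$. By Pinsker's inequality, the laws of $(\Lambda_j)$ and $(\Lambda_{j-s})$ are within total variation $5s/\sqrt k$.

Thus the law of $(s,\hat g)$ is within $O(k^{-1/4})$ of a law under which $s$ is uniform and independent of $\hat g$. For fixed $\hat g$, the points $\hat g(v_s)$ are at least $n^4$ apart, so a cube contains at most one of them. Hence, for large $n$, every cube $\Gamma$ satisfies
$$\Pr(Y'\in\Gamma)=O(k^{-1/4})\le n^{-1/5}.\tag{8}$$

*Step 3: the first site cannot predict the cube.* Give the first site counts $m_j\sim\mathrm{Poisson}(\Lambda_j)$, independent given $\theta$. With probability $1-o(1)$ their total is at least $n$. In that case, a random ordered selection of $n$ of the counted points is an i.i.d. sample from $P$. At a cost of $o(1)$, we may therefore take $Y$ to be a randomized function of $m=(m_j)$.

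Let $\theta'$ be a conditionally independent copy of $\theta$ given $m$, and put $\rho_j^2=L_j/(1+L_j)$. The pairs $(\theta_j,\theta_j')$ are independent over $j$. We have $\Pr(m_j=l)=(1-\rho_j^2)\rho_j^{2l}$, and the posterior of $\theta_j$ is Gamma with shape $m_j+1$ and scale $1-\rho_j^2$. Summing the geometric series,
$$\mathbb E\,e^{-a\theta_j-b\theta_j'}=\frac1{1+a+b+ab(1-\rho_j^2)}\qquad(a,b\ge0).$$
This is also the Laplace transform of $(|\zeta|^2,|\zeta'|^2)$, where $\zeta,\zeta'$ are standard complex Gaussians with correlation $\rho_j$ (Kibble's law [16]).

Nelson's hypercontractive inequality [17] gives $\mathbb E\,\psi(G)\psi(G')\le\|\psi\|_{1+\rho}^2$ for standard Gaussian sequences whose coordinate pairs are independent with correlations in $[0,\rho]$. It therefore applies to $(\theta,\theta')$ with $\rho^2=L/(1+L)$.

Put $f(m)=\Pr(Y\in\Gamma\mid m)$ and $\psi(\theta)=\Pr(Y'\in\Gamma\mid\theta)$. The sites are independent given $\theta$, and both functions take values in $[0,1]$. Conditioning on $m$ and applying Cauchy–Schwarz,
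$$\begin{aligned}\Pr(Y\in\Gamma,\,Y'\in\Gamma)=\mathbb E\,f(m)\psi(\theta)&\le\|f\|_2\,\big(\mathbb E\,\psi(\theta)\psi(\theta')\big)^{1/2}\\&\le\Pr(Y\in\Gamma)^{1/2}\,\Pr(Y'\in\Gamma)^{1/(1+\rho)}.\end{aligned}$$
Moreover,
$$\frac1{1+\rho}-\frac12=\frac{1-\rho^2}{2(1+\rho)^2}\ge\frac1{8(L+1)}.$$
Sum over $\Gamma$, using (8) and Cauchy–Schwarz. The probability of a common cube is at most $n^{-1/(40(L+1))}$, which tends to $\exp(-1/(640c^2))$. ∎

**Proof of Theorem 4.5.** (a) For $t\in[0,1]$, let $P_t$ have masses proportional to $2\pm\cos\pi t$ at $\pm e_1$, to $5\pm\sin\pi t$ at $\pm2e_1$, and to $5+j$ at $e_j$ for $2\le j\le d$. Let $J$ be the reflection of the first coordinate, so that $P_1=JP_0$.

An affine symmetry of $P_t$ preserves $\{\pm e_1\}$ and fixes each $e_j$ with $j\ge2$. So it is the identity or $J$. It cannot be $J$, since sine and cosine do not vanish together.

Let $c$ be the infimum of $\|hP_t-gP_t\|$ over $t$ and over $h,g\in\mathcal G_K$ of opposite orientations. We may take $h(0)=0$. If $|g(0)|\to\infty$, the lower limit of the squared distance is at least $2/(d+3)$. On bounded sets of $g(0)$, compactness and the absence of symmetries give a positive minimum. Hence $c>0$.

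Let $p(t)$ and $q(t)$ be the expected orientation signs of $\hat h$ and $\hat g$ when the sample comes from $P_t$. Both are continuous in $t$. Suppose that, for every pair $(P_t,P_t)$ and for $(P_0,P_1)$, the error is below $c$ with probability greater than $1/2$. The sites are independent, so $p(t)q(t)>0$ for all $t$. By continuity, $p(0)q(1)>0$. But success on $(P_0,P_1)$ requires opposite orientations, so $p(0)q(1)<0$, a contradiction.

(b) Let $P_t$ have masses $p_0,\dots,p_3$ proportional to $1-t,\ 2(1-t),\ t,\ 2t$ at $v_0,\dots,v_3$. Then $P_1=P_0+v_2$. Reversing the support never preserves the masses, so $P_t$ has no nontrivial affine symmetry on its line.

For $\ell\in\mathcal L$, the nonnegative quantity $\sum p_j^2-\sum_\ell p_ip_j$ vanishes only if $\ell$ is the graph of such a symmetry. Lines have finitely many possible traces on $\{0,\dots,3\}^2$. By compactness in $t$ and Lemma A.3, there is an absolute $c>0$ such that, for large $n$,
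$$\|hP_t-gP_t\|<c\quad\Longrightarrow\quad|h(0)-g(0)|\le r:=3n^2.$$

Suppose that, for every pair of translates, the error is below $c$ with probability greater than $2/3$. By independence and Fubini's theorem, for each $t$ some ball $\mathcal B_t$ of radius $r$ contains $\hat g(0)$ with probability greater than $2/3$ under $P_t$. If $|t-t'|\le1/(3n)$, the laws of the samples are within total variation $1/3$, so the two balls meet. Thus $\mathcal B_0$ and $\mathcal B_1$ are within distance $6nr$.

Now apply Fubini's theorem to the sum of the failure probabilities for $(P_0,P_0)$ and $(P_0,P_1)$. It gives a value $u$ of $\hat h(0)$ such that

- $|\hat g(0)-u|\le r$ has probability greater than $1/3$ under $P_0$;
- $|\hat g(v_2)-u|\le r$ has probability greater than $1/3$ under $P_1$.

The first statement puts $u$ within $r$ of $\mathcal B_0$. The second gives a map $g\in\mathcal G_K$ with $g(0)\in\mathcal B_1$ and $|g(v_2)-u|\le r$. Then $2n^4\le|g(v_2)-g(0)|=O(n^3)$, a contradiction for large $n$. ∎

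**Proof of Theorem 4.1.** Shifts and reflections lie in $\mathcal G_1$, so all pairs used above satisfy $\mathbf H_0$. The seeded rate follows from Theorems 4.2 and 4.4. The unseeded rate follows from Theorem 4.5(a), since the error never exceeds 2.

In tandem, minimize the empirical MMD over $\mathcal G_\kappa\times\mathcal G_\kappa$ to within $1/n$. By (4), the expected error is at most $4\kappa^{d/2}/\sqrt n+1/n$. Markov's inequality gives the upper bound.

For the lower bound, take $P=N(0,I)$ and $Q_\pm=N(\pm\vartheta e_1,I)$, with $\vartheta=(1/2-\alpha)/\sqrt n$. The laws of the two data sets are within total variation $1/2-\alpha$. If a rule has error at most $r$ with probability $1-\alpha$ in both cases, then some output $(h,g)$ succeeds for both. By Lemma A.1,
$$2r\ge\|g(Q_+-Q_-)\|\ge K^{-d/2}\|Q_+-Q_-\|\asymp n^{-1/2}.\qquad∎$$
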